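# THE CRITICAL DIMENSION FOR THE APPROXIMATION OF OPERATOR CONSTRAINTS IN TWO-STAGE PROBLEMS WITH FIXED RECOURSE

Claude

*Autonomous unpublished manuscript*

We study the accuracy of the method of Tobias [1], in which an operator constraint is imposed only against the first $n$ functions of a fixed system. Our problems are linear and two-stage, with bounded variables and fixed, relatively complete recourse. Their data are affine in a random vector with bounded density on a $d$-dimensional cube. Piecewise affine test functions give the error $O(n^{-2/d})$ in the optimal value. We prove that no Schauder basis of $L^1$ gives $o(n^{-2/d})$ for all these problems, and that for $d\le3$ no system whatever does. For every $d\ge4$, however, we construct one complete orthonormal system which gives $O(n^{-(2+\delta)/d})$ for all of them, with an absolute constant $\delta>0$. In these dimensions no system gives $o(n^{-4/(d+3)})$ for all of them, and the exact exponent remains open.

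**1.** Let $\Omega=[-\frac12,\frac12]^d$, let $P$ be a probability measure on $\Omega$ with bounded density, and let $E$ be the expectation. The spaces $L^p$ are taken with respect to Lebesgue measure on $\Omega$, and $\operatorname{dist}_1$ is the distance in $L^1$. By a problem (P) we mean

$$(\sigma_1,x_1)+E(\sigma_2(\omega),x_2(\omega))\to\min,\tag{1}$$

$$T(\omega)x_1+Wx_2(\omega)=y(\omega)\ \text{ a.s.},\tag{2}$$

$$x_1\in K_1,\qquad x_2(\omega)\in K_2\ \text{ a.s.}\tag{3}$$

Here $K_1,K_2$ are finite products of compact intervals, $\sigma_1$ and $x_1$ are nonrandom, $W$ is a constant matrix of full row rank, and $\sigma_2,T,y$ are affine in $\omega$. The recourse is relatively complete: $y(\omega)-T(\omega)x_1\in WK_2$ for all $\omega\in\Omega$, $x_1\in K_1$.

For a finite dimensional space $V\subset L^1$, the problem $(P_V)$ is obtained by replacing (2) with

$$E\,[\varphi\,(Tx_1+Wx_2-y)]=0,\qquad\varphi\in V.\tag{4}$$

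Let $\alpha$ and $\alpha_V\le\alpha$ be the values of (P) and $(P_V)$. Given a system $\{\varphi_k\}\subset L^1$, we write $\alpha_n$ for the value corresponding to the span of $\varphi_1,\dots,\varphi_n$. The system is always chosen before the problem. The letters $C,c$ denote positive constants which may depend on $d$ and on the other quantities held fixed.

**Remark 1.** In [1] the system is a basis of $L^1$, and convergence is obtained without a rate. The argument uses only that no nonzero bounded function annihilates the system. We shall see that the difference between these two properties affects the rate. Indicators of the cells of a partition lead to aggregation bounds [2, 3], and affine or piecewise affine multipliers are used as dual decision rules in [4, 5]. These works treat particular kinds of spaces, whereas our lower bounds concern all $V$.

**Remark 2.** In [1] the variable $x_1$ is random, and the information constraint $x_1=Ex_1$ is relaxed too. This can only decrease $\alpha_V$, so our lower bounds for the error remain true. Denote by $V^+$ the span of $V,\omega_1V,\dots,\omega_dV$. If the information constraint is tested against $V^+$, then $x_1$ may be replaced by $Ex_1$ in (1), (3), (4). Hence our upper bounds also remain true, with at most $d+1$ times as many test functions.

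A finite set of hyperplanes cuts the interior of $\Omega$ into open cells $O_i$. Put

$$\Delta_J(V)=\sup\,\inf\ \sum_i\Big[\int_\Omega p_i(\omega)\operatorname{dist}(\omega,O_i)\,d\omega+\operatorname{dist}_1(p_i,V)\Big].\tag{5}$$

The supremum is over all sets of at most $J$ hyperplanes, and the infimum is over measurable $p_i\ge0$ with $\sum p_i=1$.

**Proposition 1.** *For every problem* (P) *there are $J$ and $C$ such that $\alpha-\alpha_{V^+}\le C\Delta_J(V)$ for all $V$. If $\sigma_2$ is constant, $V^+$ may be replaced by $V$.*

**Proof.** Let $(x_1,x_2)$ be feasible for $(P_{V^+})$. Put $b=y-Tx_1$ and

$$q(\omega)=\min\{(\sigma_2(\omega),z):\ Wz=b(\omega),\ z\in K_2\}.$$

For each $\omega$ this linear program has an optimal basis. This consists of a nonsingular submatrix $W_B$ and an assignment of the other variables to their bounds, such that the basic solution is feasible and the reduced costs have the correct signs. There are finitely many bases, and the optimality of each is expressed by affine inequalities in $\omega$. Hence there are at most $J$ hyperplanes, with $J$ independent of $x_1$, such that on each cell $O_i$ one basis is optimal throughout. In particular, $\alpha\le(\sigma_1,x_1)+Eq$.

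Let $\pi_i(\omega)=(W_B^{\top})^{-1}\sigma_{2,B}(\omega)$ be the multiplier of this basis, and let

$$\ell_i(\omega)=\min_{z\in K_2}\,[(\sigma_2(\omega),z)+(\pi_i(\omega),b(\omega)-Wz)].$$

These functions are Lipschitz on $\Omega$, uniformly in $x_1$. Moreover, $\ell_i\le q$, with equality on $O_i$. Therefore $q=\max_j\ell_j\le\ell_i+C\operatorname{dist}(\cdot,O_i)$ almost everywhere, and

$$q\le(\sigma_2,x_2)+(\pi_i,b-Wx_2)+C\operatorname{dist}(\cdot,O_i)\quad\text{a.s.}$$

Multiply by $p_i$, sum over $i$ and take the expectation. By (4), $E[v\,(\pi_i,b-Wx_2)]=0$ for $v\in V$, and by (3), $|(\pi_i,b-Wx_2)|\le C$. Since the density is bounded, $Eq\le E(\sigma_2,x_2)+C\Delta_J(V)$. If $\sigma_2$ is constant, so are the $\pi_i$, and (4) is needed only for $V$. ∎

**Remark 3.** Let $V$ consist of the functions constant on the dyadic cubes of side $h$. On each cube put $p_i=1$ for one cell which meets it. The cubes met by the hyperplanes have total volume at most $Ch$, so $\Delta_J(V)\le Ch^2$. Thus $\alpha-\alpha_n=O(n^{-2/d})$ for the Haar system if $\sigma_2$ is constant, and for its piecewise affine analogue [6] in general. This order is familiar from quantization [7].

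**2.** We turn to lower bounds. Let $P$ be uniform and $R\ge2\sqrt d$. Let $\nu$ be the uniform probability measure on $\Theta=S^{d-1}\times[-\frac14,\frac14]$. For $\theta=(u,t)$ put

$$y_\theta(\omega)=(u,\omega)-t,\qquad s_\theta=\operatorname{sign}y_\theta .$$

Consider the newsvendor problem $(P^\theta)$:

$$x_1Es_\theta+E(z_1+z_2)\to\min,\qquad x_1+z_1-z_2=(u,\omega),\qquad|x_1|\le\tfrac12,\quad0\le z_1,z_2\le R.$$

It is a problem (P), because $|(u,\omega)-x_1|\le R/2$. Its optimal first-stage decision is $x_1=t$, since the derivative of the convex function $x_1Es_\theta+E|(u,\omega)-x_1|$ vanishes there. Define

$$\Gamma(\theta,\lambda)=\int_\Omega\big[\,|y_\theta|-\lambda y_\theta+R(|\lambda|-1)^+\big]\,d\omega .$$

Fix $x_1$ in the relaxed problem and introduce a multiplier $\lambda\in V$. The set $0\le z_1,z_2\le R$ is weak* compact. By the minimax theorem, the relaxation lowers the second-stage cost by exactly $\inf_{\lambda\in V}\Gamma((u,x_1),\lambda)$. Consequently,

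$$\inf_{\lambda\in V}\Gamma(\theta,\lambda)\ \le\ \alpha-\alpha_V\ \le\ \sup_{|x_1|\le1/2}\ \inf_{\lambda\in V}\Gamma((u,x_1),\lambda).\tag{6}$$

**Proposition 2.** *Let $0<\kappa<1$, $n\ge1$ and $\dim V\le n$. Each of the following estimates holds for $(P^\theta)$ outside a set of parameters of $\nu$-measure less than $\kappa$.*

*a) $\alpha-\alpha_V\ge c\,\min\{n^{-2/d},\,(R/n)^{4/(d+3)}\}$, where $c=c(d,\kappa)$.*

*b) If $V$ is the range of a projection in $L^1$ of norm at most $M$, then $\alpha-\alpha_V\ge c\,n^{-2/d}$, where $c=c(d,\kappa,M)$.*

**Proof.** Let $0<\varepsilon\le1$, and suppose that the open set $G=\{\theta:\inf_{\lambda\in V}\Gamma(\theta,\lambda)<\varepsilon\}$ has $\nu(G)\ge\kappa$. By (6), it suffices to prove the stated lower bounds for $\varepsilon$.

Using a countable dense subset of $V$, choose $\lambda_\theta\in V$ measurably so that $\Gamma(\theta,\lambda_\theta)<\varepsilon$ on $G$. Write $\lambda_\theta=s_\theta+a_\theta+b_\theta$, where $s_\theta+a_\theta$ is the truncation of $\lambda_\theta$ to $[-1,1]$. The integrand of $\Gamma$ is at least $|y_\theta||a_\theta|+R|b_\theta|/2$, and the slab $|y_\theta|\le\sqrt\varepsilon$ has volume at most $C\sqrt\varepsilon$. Hence

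$$|a_\theta|\le2,\qquad\|a_\theta\|_1\le C\sqrt\varepsilon,\qquad\|b_\theta\|_1\le2\varepsilon/R.\tag{7}$$

In particular, $\|\lambda_\theta-s_\theta\|_1\le C\sqrt\varepsilon$.

Let first $d=1$. For one of the signs $u$, the section of $G$ has length at least $\kappa/2$. It therefore contains $n+2$ points at mutual distances at least $r=\kappa/(4n+8)$. The $n+1$ consecutive differences of the corresponding $s_\theta$ have disjoint supports and $L^1$ norms at least $2r$. If $C\sqrt\varepsilon<r$, the same differences of the $\lambda_\theta$ are linearly independent, which is impossible. So $\varepsilon\ge cn^{-2}$, and both assertions hold.

Now let $d\ge2$. For a measurable set $D\subset\Omega$ and a kernel $f_\theta(\omega)$, let $[f]:L^2(D)\to L^2(G,\nu)$ be the corresponding integral operator. Denote by $\|A\|_{(n)}$ the sum of the $n$ largest singular numbers of $A$. This is a norm, bounded by both $n\|A\|$ and $\sqrt n\,\|A\|_{HS}$, where $HS$ denotes the Hilbert–Schmidt norm.

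Averaging $s_\theta$ over $m^d$ equal subcubes gives a kernel of rank at most $m^d$, and changes $s_\theta$ only on a set of volume at most $C/m$. Thus the squares of the singular numbers of $[s]$ with indices above $m^d$ have sum at most $C/m$. It follows that the $j$-th singular number is at most $Cj^{-(d+1)/(2d)}$. For every $D$, therefore,

$$\|[s]\|_{(n)}\le Cn^{(d-1)/(2d)}.\tag{8}$$

We claim that there is $c_1=c_1(d)>0$ with the following property. Suppose that $0<h\le c_1$ and $|\Omega\setminus D|\le c_1\kappa$. Let $\mu_\theta\in V$ be a measurable family such that $\|\mu_\theta-s_\theta\|_1\le c_1h$ on $G$ and $[\mu]$ is bounded. Then

$$\|[\mu]\|_{(n)}\ge c\kappa\,h^{-(d-1)/2}.\tag{9}$$

To prove this, take $\phi\in C_c^\infty(-1,1)$ with $\phi^{(d-1)}(0)=-\frac12$, and put $\psi=\phi^{(d)}$. Then $\int\psi(r)\operatorname{sign}r\,dr=1$ and $|\hat\psi(\rho)|^2\le C|\rho|^{d-1}$. Let $\chi$ be the indicator of the ball $|\omega|\le\frac12$, and let $\psi_\theta=\chi\,\psi(y_\theta/h)$. For $f\in L^2$, Plancherel's theorem in $t$ and polar coordinates give

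$$\int_\Theta\Big|\int f\psi_\theta\,d\omega\Big|^2d\nu\le C\int_{S^{d-1}}\int_{\mathbb R}h^2|\hat\psi(h\rho)|^2\,|\widehat{f\chi}(\rho u)|^2\,d\rho\,du\le Ch^{d+1}\|f\|_2^2 .$$

Thus $\|[\psi]\|\le Ch^{(d+1)/2}$.

The area $A(t)$ of the section $(u,\omega)=t$ of the ball is continuous and positive for $|t|<\frac12$. Hence for small $h$, uniformly in $\theta$,

$$\int\psi_\theta s_\theta\,d\omega=h\int\psi(r)\operatorname{sign}r\;A(t+hr)\,dr\ge c_0h,\qquad c_0=c_0(d)>0.$$

Also $\int|\psi_\theta(\omega)|\,d\nu\le Ch$ for every $\omega$. If $c_1$ is small enough, then

$$\int_G\int_D\psi_\theta\mu_\theta\,d\omega\,d\nu\ \ge\ \nu(G)\,(c_0-c_1\|\psi\|_\infty)\,h-Cc_1\kappa h\ \ge\ c_0\kappa h/4 .$$

The operator $[\mu]$ is bounded and has rank at most $n$, so its kernel is square integrable. The left side is therefore $\operatorname{tr}([\psi]^*[\mu])$, which is at most $\|[\psi]\|\,\|[\mu]\|_{(n)}$. This proves (9).

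For a), take $\mu=\lambda$ and $h=C_1\sqrt\varepsilon$, where $C_1$ is so large that $\|\lambda_\theta-s_\theta\|_1\le c_1h$. If $h>c_1$, there is nothing to prove. Otherwise put

$$D=\Big\{\omega:\ \int_G|b_\theta(\omega)|\,d\nu\le\frac{2\varepsilon}{Rc_1\kappa}\Big\}.$$

By (7) and Markov's inequality, $|\Omega\setminus D|\le c_1\kappa$. Schur's test gives $\|[b]\|\le Ch^2/R$, and (7) gives $\|[a]\|_{HS}^2\le Ch$. From (8) and (9),

$$h^{-(d-1)/2}\le C\big(n^{(d-1)/(2d)}+\sqrt{nh}+nh^2/R\big).$$

If the first or second term on the right is the largest, then $h\ge cn^{-1/d}$. If the third is the largest, then $h\ge c(R/n)^{2/(d+3)}$. This proves a).

For b), let $\Pi$ be the projection and take $\mu_\theta=\Pi s_\theta$. Since $\Pi\lambda_\theta=\lambda_\theta$, we have $\|\mu_\theta-s_\theta\|_1\le(1+M)C\sqrt\varepsilon$. So we can again take $h=C_1\sqrt\varepsilon$, with $C_1$ now depending on $M$, and assume $h\le c_1$.

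Being of finite rank, $\Pi$ has a kernel, and $\int|\Pi(\omega,\omega')|\,d\omega\le M$ for almost all $\omega'$. Put

$$D=\Big\{\omega:\ \int|\Pi(\omega,\omega')|\,d\omega'\le\frac{M}{c_1\kappa}\Big\}.$$

Then $|\Omega\setminus D|\le c_1\kappa$. By Schur's test the transposed kernel defines an operator $L^2(D)\to L^2(\Omega)$ of norm at most $M/\sqrt{c_1\kappa}$. The operator $[\mu]$ is its composition with the operator $[s]$ on $L^2(\Omega)$. Now (8) and (9) give $h^{-(d-1)/2}\le Cn^{(d-1)/(2d)}$, which proves b). ∎

**Proposition 3.** *Fix $R\ge2\sqrt d$ and any system $\{\varphi_k\}\subset L^1$. Put $\gamma=2/d$ if $d\le3$ or if the system is a Schauder basis of $L^1$. Otherwise put $\gamma=4/(d+3)$. Then for almost every $\theta$ the problem $(P^\theta)$ satisfies*

$$\limsup_{n\to\infty}\,n^\gamma(\alpha-\alpha_n)>0 .$$

**Proof.** The inequality $2/d\ge4/(d+3)$ holds exactly for $d\le3$, and the partial sum projections of a basis are uniformly bounded. By Proposition 2, $\alpha-\alpha_n\ge cn^{-\gamma}$ outside a set $G_n$ with $\nu(G_n)<\kappa$, where $c$ does not depend on $n$. If $n^\gamma(\alpha-\alpha_n)\to0$, then $\theta\in\liminf G_n$. This set has measure at most $\kappa$, and $\kappa$ is arbitrary. ∎

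**Remark 4.** The estimate of $\|[\psi]\|$ is the usual ridgelet computation [8]. Almost orthogonal ridge functions give lower bounds for widths in $L^2$ in [9]. Discarding the points where the approximants are large, in order to argue in $L^2$, also occurs in [10, Theorem 1.1]. Our proof rests on the two different orders in (7): the unbounded part of the error has order $\varepsilon$, while the bounded part has order $\sqrt\varepsilon$.

**3.** For $d\ge4$ the term $nh^2/R$ in the last proof of a) reflects a real possibility of improvement. To exploit it we need approximations which are good in $L^1$ but not in $L^2$. Write $\mathbf e(z)=\exp(2\pi iz)$.

The next proposition is not new. It is a form, with real frequencies, of a recent theorem of Malykhin [10, Theorem 1.4 and Proposition 1.6]. That theorem strengthens a result of Sinai [11] and grew out of work on matrix rigidity [12–14]. For completeness we give a short proof along the same lines.

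**Proposition 4.** *For every $\eta>0$ there is $\delta>0$, independent of $d$, with the following property. For every $Q\ge1$ there is a complex space $U\subset L^\infty$ such that $\dim U\le CQ^{d(1-\delta)}$ and*

$$\operatorname{dist}_1\big(\mathbf e((\xi,\cdot)),U\big)\le CQ^{-d/2+\eta d},\qquad\xi\in[-Q,Q]^d .$$

**Proof.** Assume $\eta\le1$ and put $\tau=\eta/4$. Let $r$ be a large integer depending only on $\eta$. The numbers $1+j\,r!$, $j=1,\dots,r$, are pairwise coprime. Their product $B$ and their maximum $p$ satisfy $p^r\le B^2$ and $\log\log B=O(\log r)$. Take the least $m$ with $B^m>2Q$, and put $M=dm$, $s=rM$, $N=B^M\asymp Q^d$.

Consider the matrix $F_{x,k}=N^{-1/2}\mathbf e((k,x)/B)$, where $x,k\in\{0,\dots,B-1\}^M$. By the Chinese remainder theorem it is a tensor product of $s$ unitary Fourier matrices $F_j$ of orders at most $p$, with $F_j^4=I$. Write $F_j=i^{H_j}$, where $H_j$ is Hermitian with spectrum in $\{0,1,2,3\}$. Let $H$ be the sum of the $H_j$, each acting on its own factor. Then $F=i^H$ and $\|H\|_{\ell^1\to\ell^1}\le3s\sqrt p$.

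A randomly chosen eigenvalue of $H$ is a sum of $s$ independent variables with values in $\{0,1,2,3\}$. By Hoeffding's inequality, all but $2N\exp(-2\tau^2s/9)$ of the eigenvalues lie in an interval $[a,a+2\tau s]$, where $a$ is an integer and $0\le a\le3s$. Put

$$S=i^a\sum_{0\le l\le2\tau s}(i-1)^l\binom{H-aI}{l}.$$

By the binomial formula, $S=F$ on the corresponding eigenspaces. Hence, for large $r$,

$$\operatorname{rank}(F-S)\le2Ne^{-2\tau^2s/9},\qquad\|S\|_{\ell^1\to\ell^1}\le\sum_{l\le2\tau s}\frac{(10s\sqrt p)^l}{l!}\le p^{\tau s}e^{10s}\le N^\eta .$$

After a translation and a multiplication by a fixed exponential, we may assume $\omega\in[0,1)^d$ and $\xi\in[0,B^m)^d$. In one coordinate write $\xi=\{\xi\}+\sum_{0\le j<m}k_jB^j$ and $x_j=\lfloor B\{B^j\omega\}\rfloor$, where braces denote the fractional part. Then

$$\xi\omega\equiv\sum_j\frac{k_jx_j}{B}+\sum_j\frac{k_j}{B}\{B^{j+1}\omega\}+\{\xi\}\omega\pmod 1 .$$

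Summing over the coordinates, we get

$$\mathbf e((\xi,\omega))=\sqrt N\,F_{x(\omega),k}\;\mathbf e\big((v(\xi),w(\omega))\big),$$

where $v,w\in[0,1]^{M+d}$ and $x(\omega)$ is uniformly distributed.

Replace $F$ by $F-S$, and replace the last factor by its Taylor polynomial of degree $LM-1$, where $L=\lceil100\log B\rceil$. The Taylor remainder is at most $(4\pi e/L)^{LM}\le1/N$. So the total error in $L^1$ is at most $2N^{-1/2+\eta}+N^{-1}$.

The approximants lie in the span of the products of columns of $F-S$, taken as functions of $x(\omega)$, with monomials in $w$. There are at most $\binom{LM+2M}{2M}=\exp(O(M\log r))$ monomials. For large $r$ the dimension is therefore at most $2Ne^{-\tau^2rM/9}=2N^{1-\delta}$, where $\delta=\tau^2r/(9\log B)$. ∎

To reach $d=4$ we need an error of smaller order than $Q^{-2}$, so the exponent $d/2$ is not enough. For smoothed half-spaces it can be raised to $(d+1)/2$, which is the exponent in the bound for $\|[\psi]\|$.

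**Proposition 5.** *Let $g\in C^\infty(\mathbb R)$ be real, with $g=0$ on $(-\infty,-1]$ and $g=1$ on $[1,\infty)$. For every $\eta>0$ there is $\delta\in(0,1)$, independent of $d$ and $g$, with the following property. For every $Q\ge1$ there is a real space $V_Q\subset L^\infty$, containing the constants, such that $\dim V_Q\le CQ^{d(1-\delta)}$ and*

$$\operatorname{dist}_1\big(g(Q((u,\cdot)-t)),V_Q\big)\le CQ^{-(d+1)/2+\eta d},\qquad u\in S^{d-1},\ t\in\mathbb R.\tag{10}$$

**Proof.** It suffices to construct a complex space and take real parts. Assume $\eta<\frac12$. Let $\delta_0\le\eta/3$ be an exponent for which Proposition 4 holds with $\eta/3$. Put

$$\beta=\eta\delta_0/6,\qquad\delta=\eta\delta_0/2,\qquad L=\lceil Q^{1+\beta}\rceil,\qquad\Lambda=4\sqrt d+4 .$$

Let $U$ be the space of Proposition 4 with $L$ in place of $Q$.

If $|t|>\Lambda/4$, the function in (10) is constant on $\Omega$. Otherwise $|(u,\omega)-t|\le\Lambda/2-1$. For $|r|\le\Lambda/2-1$, the function $g(Qr)$ coincides with the $\Lambda$-periodization of $g(Qr)-g(Q(r-\Lambda/2))$. Integration by parts shows that the Fourier coefficients of this periodization satisfy

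$$|\gamma_k|\le C_p(1+|k|)^{-1}(1+|k|/Q)^{-p}$$

for every $p$. Up to a uniform error $CQ^{-d}$, our function therefore equals

$$f(\omega)=\sum_{|k|\le L}\gamma_k\,\mathbf e(-kt/\Lambda)\,\mathbf e(k(u,\omega)/\Lambda).$$

Suppose first that $\eta d\ge1$. Then $\operatorname{dist}_1(f,U)\le CL^{-d/2+\eta d/3}\log(2L)$, which implies (10). Also $\dim U\le CQ^{d(1+\beta)(1-\delta_0)}\le CQ^{d(1-\delta)}$.

Now let $\eta d<1$. Apply Proposition 4 in dimension one to $\xi=-(2L+1)t/\Lambda\in[-L,L]$, and average over the $2L+1$ equal subintervals of $[-\frac12,\frac12]$. The averages of $\mathbf e(\xi\,\cdot)$ are the numbers $\mathbf e(-kt/\Lambda)$, multiplied by a common factor which is at least $\frac12$. We obtain a space $Y\subset\mathbb C^{2L+1}$ of dimension at most $CL^{1-\delta_0}$, which for every $|t|\le\Lambda/4$ contains a vector $w$ with

$$\sum_k|\mathbf e(-kt/\Lambda)-w_k|\le CL^{1/2+\eta/3}.$$

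Adjoin to $Y$ the coordinate vectors with $|k|\le L^{1-\eta/3}$. This preserves the bound on its dimension and lets us make those coordinates exact. Then

$$\sum_k|\gamma_k|\,|\mathbf e(-kt/\Lambda)-w_k|\le CL^{-1/2+2\eta/3},\qquad\sum_k|\gamma_kw_k|\le C\log(2L).$$

Put $f_1=\sum_k\gamma_kw_k\,\mathbf e(k(u,\cdot)/\Lambda)$. Approximating each exponential in $f-f_1$ from $U$, we get

$$\operatorname{dist}_1(f-f_1,U)\le CL^{-1/2+2\eta/3}L^{-d/2+\eta d/3}\le CQ^{-(d+1)/2+\eta d}.$$

It remains to approximate $f_1$. Fix an $L^{-1-\beta}$-net of $S^{d-1}$ with at most $CL^{(1+\beta)(d-1)}$ points, and let $u_0$ be a point of it nearest to $u$. Replace $\mathbf e(k(u-u_0,\omega)/\Lambda)$ by its Taylor polynomial of a fixed degree $p>d/\beta$. This changes $f_1$ by at most $CL^{-d}$. The result lies in the span of the functions

$$\omega^\mu\sum_k\gamma_kw_kk^{|\mu|}\,\mathbf e(k(u_0,\omega)/\Lambda),$$

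where $\mu$ is a multi-index with $|\mu|\le p$, $w\in Y$, and $u_0$ runs over the net. The sum of this span and $U$ has dimension at most

$$CL^{d-\delta_0+\beta d}\le CQ^{d-\delta_0+3\beta d}\le CQ^{d-\delta_0/2}\le CQ^{d(1-\delta)}.$$

Adjoining the constants completes the proof. ∎

**4.** We can now construct a system which improves the rate for all problems (P) at once.

**Proposition 6.** *There is an absolute constant $\delta>0$ with the following property. For every $d\ge4$ there is a complete orthonormal system $\{\varphi_k\}$ in $L^2$, consisting of bounded functions, such that every problem* (P) *satisfies*

$$\alpha-\alpha_n=O\big(n^{-(2+\delta)/d}\big).$$

*The system depends only on $d$; the implied constant depends on the problem.*

**Proof.** Let $\zeta$ be a smooth radial probability density supported in the unit ball. Put $\zeta_h=h^{-d}\zeta(\cdot/h)$ and $g(t)=\int_{z_1<t}\zeta(z)\,dz$. The convolution of $\zeta_h$ with the indicator of the half-space $(u,\omega)>t$ is $g(((u,\omega)-t)/h)$.

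Apply Proposition 5 with $\eta=1/16$, and denote the resulting absolute exponent by $\delta_1$. Since $d\ge4$, the error in (10) is at most $CQ^{-9/4}$.

Let $m\ge1$ and $h=2^{-3m/2}$. On each dyadic subcube of $\Omega$ of side $r\ge2^{-m}$, take the rescaled copy of $V_{r/h}$, extended by zero. Let $V^m$ be the sum of all these spaces. Since $h/r\le h^{1/3}$, summation over the dyadic values of $r$ gives

$$\dim V^m\le C\sum_rr^{-d}(r/h)^{d(1-\delta_1)}\le Ch^{-d(1-\delta_1/3)}.\tag{11}$$

We shall show that for every $J$

$$\Delta_J(V^m)\le C_Jh^2.\tag{12}$$

Take at most $J$ distinct hyperplanes, with cells $O_i$. Dilate them by the factor $1+2h$. The dilated cells $O_i'$ fill the $h$-neighbourhood of $\Omega$ up to a null set. Let $Z$ be the union of the pairwise intersections of the dilated hyperplanes. These intersections are flats of codimension two. So for $r\le1$ the part of $\Omega$ within distance $Cr$ of $Z$ has volume at most $C_Jr^2$, whatever the position of the hyperplanes.

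Call a dyadic cube of side $r$ regular if its distance from $Z$ exceeds $r$. Starting from $\Omega$, subdivide every nonregular cube until the side $2^{-m}$ is reached. This partitions $\Omega$ into regular cubes and residual nonregular cubes of side $2^{-m}$. A cube of side $r<1$ in the partition has a nonregular parent. Hence the cubes of any one side $r$ have total volume at most $C_Jr^2$.

On the regular cubes put $p_i=1_{O_i'}*\zeta_h$. On each residual cube put $p_i=1$ for one cell $O_i$ which meets it, and $p_i=0$ for the others. Then $p_i\ge0$ and $\sum p_i=1$.

Consider the first term in (5). The residual cubes contribute at most $C_J2^{-m}2^{-2m}=C_Jh^2$. On a regular cube, $p_i(\omega)>0$ implies $\operatorname{dist}(\omega,O_i)\le Ch$. This distance is then zero unless $\omega$ lies within $Ch$ of one of the original hyperplanes. So the regular cubes also contribute at most $C_Jh^2$.

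Consider the second term. On residual cubes $p_i$ is constant and is represented exactly. Let $I$ be a regular cube of side $r$, and let $I'$ be its open $h$-neighbourhood. The set $I'$ is convex, and no two of the dilated hyperplanes meet in it. Thus $1_{O_i'}$ has a constant jump, equal to $0$ or $\pm1$, across each hyperplane in $I'$. Subtracting these jumps leaves a function which is constant almost everywhere in $I'$.

Consequently, on $I$ the function $p_i$ is a constant plus at most $J$ functions of the form $\pm g(((u,\omega)-t)/h)$. By (10) it can be approximated from the copy of $V_{r/h}$ with error at most $C_J|I|(h/r)^{9/4}$ in $L^1(I)$. Summing over the cubes, we obtain

$$\operatorname{dist}_1(p_i,V^m)\le C_J\sum_rr^2(h/r)^{9/4}=C_Jh^2\sum_r(h/r)^{1/4}\le C_Jh^2 .$$

There are at most $2^J$ cells, so (12) follows.

List bases of $(V^1)^+,(V^2)^+,\dots$ one after another, omit the dependent functions, and orthonormalize in $L^2$. The resulting system is complete, because its span contains the indicators of all dyadic cubes. By (11), its first $Ch^{-d(1-\delta_1/3)}$ functions span a space containing $(V^m)^+$. Proposition 1 and (12) now give

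$$\alpha-\alpha_n\le Cn^{-2/(d(1-\delta_1/3))}.$$

We may take $\delta=2\delta_1/3$. ∎

By Proposition 3, this system is not a Schauder basis of $L^1$, although its span is dense there. Thus for $d\le3$ the basis assumption of [1] does not affect the best rate on our class, while for $d\ge4$ it costs a power of $n$.

The bounds (3) are also essential. The restrictions $z_1,z_2\le R$ are inactive at the solution of $(P^\theta)$, and neither this solution nor its value depends on $R$. Nevertheless, the size of $R$ decides whether the order $n^{-2/d}$ can be improved, and the critical exponent can be found exactly.

**Proposition 7.** *Let $d\ge4$, $\rho\ge0$ and $R=2\sqrt d\,n^\rho$. For the problems $(P^\theta)$ put*

$$\varepsilon_n=\inf_{\dim V\le n}\ \sup_{\theta\in\Theta}\,(\alpha-\alpha_V).$$

*If $\rho\ge(d-3)/(2d)$, then $\varepsilon_n\asymp n^{-2/d}$. If $\rho<(d-3)/(2d)$, then $\varepsilon_n=O(n^{-\gamma})$ for some $\gamma>2/d$.*

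**Proof.** In the first case $(R/n)^{4/(d+3)}\ge n^{-2/d}$, so the lower bound follows from Proposition 2. For the upper bound, divide $\Omega$ into $\lfloor n^{1/d}\rfloor^d$ equal cubes. In (6), let $\lambda$ be equal on each cube to the sign of $(u,\omega)-x_1$ at its centre. Then $\Gamma\le Cn^{-2/d}$, independently of $R$.

In the second case apply Proposition 5 with $0\le g\le1$ and $\eta=(d-3)/(2d)-\rho$. For large $n$ take $Q=cn^{1/(d(1-\delta))}$, with $c$ so small that $\dim V_Q\le n$. Then $R\le CQ^{d\rho}$. The function $\lambda=2g(Q((u,\cdot)-x_1))-1$ has $\Gamma\le CQ^{-2}$, and $\Gamma$ is $2R$-Lipschitz in $\lambda\in L^1$. By (6) and (10),

$$\varepsilon_n\le C\big(Q^{-2}+Q^{d\rho-(d+1)/2+\eta d}\big)=2CQ^{-2}.$$

So we may take $\gamma=2/(d(1-\delta))$. ∎

**Remark 5.** For fixed bounds and $d\ge4$, we have shown only that the best exponent lies between $(2+\delta)/d$ and $4/(d+3)$. A similar gap is open for the exponentials themselves [10]. Our $\delta$ is very small, and we claim no computational advantage for the system of Proposition 6.
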